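# Social Learning from Anonymous Trip Times in Nonatomic Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated nonatomic routing game whose costs depend on an unknown state drawn from a finite set. In each period a random demand plays a Wardrop equilibrium for the public belief. The exact distribution of trip times is then published, without the routes on which they occurred. We assume an uncapacitated series-parallel network, unbounded strictly increasing costs, demand with full support, and proportional splitting of traffic at vertices. A prior is *safe* if, in every such game, the loads eventually equal the complete-information loads. We characterize the safe priors. Almost every prior is safe, but safety is an arithmetic property: with three states, odds $4:5:6$ are safe, whereas odds $3:4:5$ allow an arbitrarily large permanent loss. For algebraic probabilities we give an explicit test. It rests on a version for real number fields of a conjecture of Smyth, which we prove and whose rational case is due to Ellenberg and Hardt. If only the first $m\ge2$ moments are published, the safe priors are exactly the superincreasing ones.

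## 1. Introduction

Drivers who look only for a fast route also produce information for those who come after them. Macault, Scarsini, and Tomala (2022) showed that this can be enough for social learning. On a series-parallel network with unbounded costs, a widely varying demand pushes traffic onto every road, and the costs of all roads become known. Their argument requires that the travel time of each used road be made public.

Much traffic data is coarser than this. A commuting survey records how long trips took, and a platform that protects its users may release durations while withholding itineraries. This suggests a question: can a society learn how to route its traffic if it is told how long the trips were, but never which trip followed which route?

There is an obvious obstacle. Suppose that one of two otherwise identical roads is slow, and that each is equally likely to be the slow one. Traffic splits evenly, half of the drivers are late, and the published data are the same in both states. One might expect such a failure to require a symmetry of the prior. We show that it can occur without one, and that what matters is the arithmetic of the prior probabilities.

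### 1.1. Our contribution

We keep the dynamics of Macault, Scarsini, and Tomala (2022) and change what is published. Throughout, the state space is finite, reports are exact, edges have no capacities, costs are unbounded, demand has full support, and traffic splits proportionally at vertices. A prior is safe if it guarantees weak learning, that is, convergence to the complete-information loads, on all series-parallel networks and for all such costs.

Our first theorem concerns the publication of the whole distribution of trip times. A prior $\mu$ is safe if and only if no set $B$ of states is *balanced*. This means that the equation $\sum_{\theta\in B}\mu(\theta)X_\theta=0$ has no nonzero solution in identically distributed random variables with finitely many values. For a safe prior, learning is exact after finitely many periods. For any other prior, the loss can be arbitrarily large, even on parallel edges with linear costs.

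Our second theorem decides which sets are balanced when the probabilities are algebraic numbers. For rational probabilities, write the odds within $B$ as integers with no common factor. Then $B$ is balanced exactly when no integer exceeds the sum of the others and no prime divides all but one of them. For irrational probabilities, the Galois conjugates matter as well.

Our third theorem treats other reports. The mean trip time makes no prior safe. The first $m\ge2$ moments make a prior safe exactly when each probability, in increasing order, exceeds the sum of the preceding ones. In contrast, the name of a fastest used route, with no time attached, makes every prior safe.

### 1.2. Literature review

The equilibrium concept is due to Wardrop (1952), and its variational description to Beckmann, McGuire, and Winsten (1956). The closest paper to ours is Macault, Scarsini, and Tomala (2022), from which we take the model, the notion of weak learning, and the idea that heavy traffic explores a series-parallel network. Wu and Amin (2019) studied Bayesian learning with constant demand and noisy observations of the used edges. In both papers each observation is attached to a known edge, so the difficulty is that some edges are not used. In our counterexamples every edge is used in every period.

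Wu, Amin, and Ozdaglar (2021) analyzed static routing games with several information systems. Griesbach, Hoefer, Klimm, and Koglin (2022) characterized series-parallel networks by the optimality of full revelation. We rely on the continuity and monotonicity results of Cominetti, Dose, and Scarsini (2024).

Beliefs that induce uninformative behavior appear in McLennan (1984) and, as confounded learning, in Smith and Sørensen (2000). Our failures are of this kind. We determine all the priors for which they are possible in the routing model.

Random variables with prescribed laws and constant sum are the subject of joint mixability (Wang and Wang, 2016). The finitely supported problem that we need arose in number theory. Smyth (1986) showed that it governs linear relations among conjugate algebraic numbers. He found necessary conditions for integer coefficients and conjectured that they suffice. Hardt and Yin (2022) proved the analogue over $\mathbb F_q(t)$ and formulated a conjecture for number fields, observing that equality at an archimedean place needs separate treatment. Ellenberg and Hardt (2025) proved Smyth's conjecture over $\mathbb Q$.

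The rational case of Theorem 4 below is therefore due to these authors. We know of no earlier proof for number fields, and we give a self-contained one. It follows the plan of Ellenberg and Hardt, which is to discretize a continuous solution and then repair the error. We start from a discrete Gaussian, whose error is small enough for a short repair argument.

### 1.3. Outline of the paper

Section 2 describes the stage game and Section 3 the dynamics. Section 4 states the results and gives examples. Section 5 contains the proofs. Section 6 discusses the assumptions and some open questions.

## 2. Routing games with unknown costs

A network is a directed multigraph with edge set $\mathcal E$, an origin, and a destination. A *route* is a path from the origin to the destination. A network is *series-parallel* (SP) if it is obtained from single edges by repeated series and parallel compositions. Unless otherwise stated, networks are SP.

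The state belongs to a finite set $\mathcal T$ with $|\mathcal T|\ge2$. The prior $\mu$ has full support. For each edge $e$ and state $\theta$, the cost $c_e(\cdot,\theta):[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, and unbounded. For a belief $\nu$, put
$$c_e(x,\nu)=\sum_\theta\nu(\theta)c_e(x,\theta).$$

A flow of demand $d$ assigns masses $y_r\ge0$, with total $d$, to the routes. It induces the loads $x_e=\sum_{r\ni e}y_r$. It is a *Wardrop equilibrium* for $\nu$ if every route with positive flow has the least expected cost. Equivalently, it minimizes
$$\Phi_\nu(x)=\sum_{e\in\mathcal E}\int_0^{x_e}c_e(s,\nu)\,ds .$$
Since $\Phi_\nu$ is strictly convex, the equilibrium load vector $x^*(d,\nu)$ is unique. We denote the equilibrium cost by $\lambda(d,\nu)$. Complete information corresponds to a Dirac belief $\delta_\theta$.

Loads do not determine route flows. We use the *proportional* flow $y^*(d,\nu)$, in which the traffic that reaches a vertex leaves it in proportion to the loads of the outgoing edges. Proportionality is a standard convention in traffic assignment (Bar-Gera, 2010). The only property we need is that a route carries positive flow whenever all its edges have positive load.

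Fix $d>0$ and $\nu$. The *trip time* in state $\theta$ is
$$\tau_\theta(r)=\sum_{e\in r}c_e\big(x_e^*(d,\nu),\theta\big).$$
We regard $\tau_\theta$ as a random variable on the routes with positive flow, where $r$ has probability $y_r^*(d,\nu)/d$. It is the time taken by a randomly chosen driver. The equilibrium condition gives
$$\sum_\theta\nu(\theta)\,\tau_\theta(r)=\lambda(d,\nu)\qquad\text{for every route $r$ with positive flow.}\tag{2.1}$$

## 3. Dynamic routing games with anonymous reports

The state $\Theta$ is drawn once from $\mu$. The demands $D^1,D^2,\dots$ are positive, i.i.d., independent of $\Theta$, and have support $[0,\infty)$.

In period $t$ the demand $D^t$ is observed and the flow $y^*(D^t,\mu^t)$ is played, where $\mu^t$ is the public belief and $\mu^1=\mu$. A *report*, which is a prescribed function of the realized trip times, is then published. Our main case is the *distribution report*, namely the law of $\tau_\Theta$. Loads can be computed from the demand and the belief, so publishing them would add nothing.

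Given the demand and the belief, the report is a deterministic function of the state. Bayes' rule therefore gives $\mu^t=\mu(\cdot\mid B^t)$, where $B^t$ is the set of states consistent with all earlier reports. These sets decrease and contain $\Theta$. Hence $\mu^t$ equals some belief $\mu^\infty$ from a finite random time on.

**Definition 1.** *Weak learning* occurs if, almost surely, $x^*(d,\mu^\infty)=x^*(d,\delta_\Theta)$ for all $d\geq0$. A prior is *safe* for a report if weak learning occurs for every SP network, all costs as in Section 2, and every demand distribution as above.

Weak learning is the appropriate goal here, since trip times cannot reveal how a delay is divided between two edges in series.

## 4. Learning in the dynamic game

**Definition 2.** A nonempty set $B\subseteq\mathcal T$ is *balanced* if there are real random variables $(X_\theta)_{\theta\in B}$ on a finite probability space that have the same law, are not almost surely zero, and satisfy
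$$\sum_{\theta\in B}\mu(\theta)X_\theta=0.$$

This property depends only on the odds within $B$. A single state is never balanced. We always discard outcomes of probability zero.

**Theorem 3.** *Consider the distribution report.*

*(a) If no set of states is balanced, then $\mu$ is safe. Moreover, there are at most $|\mathcal T|-1$ periods in which two drivers have different trip times.*

*(b) If some set $B$ is balanced, then $\mu$ is not safe. For every $A>1$ there is a network of parallel edges with linear costs such that, whenever $\Theta\in B$, the mean trip time exceeds $A\,\lambda(D^t,\delta_\Theta)$ in every period $t$.*

The next theorem makes the criterion explicit when the odds are algebraic.

**Theorem 4.** *Let $B$ consist of $n\ge2$ states whose probabilities are proportional to positive algebraic numbers $a_1,\dots,a_n$. Let $K=\mathbb Q(a_1,\dots,a_n)\subset\mathbb R$, with ring of integers $\mathcal O$. Then $B$ is balanced if and only if at least one of the following holds.*

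*(i) $\sum_i\varepsilon_ia_i=0$ for some signs $\varepsilon_i\in\{-1,1\}$.*

*(ii) For every $i$, every embedding $\sigma:K\to\mathbb C$, and every nonzero prime ideal $\mathfrak p$ of $\mathcal O$,*
$$|\sigma(a_i)|<\sum_{j\ne i}|\sigma(a_j)|\qquad\text{and}\qquad|a_i|_{\mathfrak p}\le\max_{j\ne i}|a_j|_{\mathfrak p}.$$

Call $\mu$ *superincreasing* if, when its probabilities are listed in increasing order, each exceeds the sum of the preceding ones. Equivalently, every nonempty set of states contains a state that carries more than half of its probability.

**Corollary 5.** *Consider the distribution report.*

*(a) A rational prior is unsafe if and only if there is a set of at least two states whose odds, written as positive integers with no common factor, satisfy both of the following: none exceeds the sum of the others, and no prime divides all but one of them.*

*(b) Lebesgue-almost every prior is safe.*

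*(c) The interior of the set of safe priors is the set of superincreasing priors.*

The superincreasing priors also describe what can be learned from summary statistics.

**Theorem 6.**

*(a) If only the mean trip time is reported, no prior is safe.*

*(b) Fix $m\ge2$. If the first $m$ moments of the trip time are reported, a prior is safe if and only if it is superincreasing. For such a prior, reporting the variance alone is enough.*

*(c) Suppose that the report is the name of a fastest route among those with positive flow, with ties broken in a fixed order. Then every prior is safe.*

### 4.1. Learning failure

The examples below use the distribution report.

**Example 7 (Odds $3:4:5$).** Take eight parallel edges with linear costs and the following slopes. Arrays of this kind appear in the literature on Smyth's problem.

| Probability | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ | $e_6$ | $e_7$ | $e_8$ |
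|---|---|---|---|---|---|---|---|---|
| $3/12$ | 10 | 11 | 6 | 9 | 2 | 1 | 6 | 3 |
| $4/12$ | 3 | 6 | 11 | 10 | 9 | 6 | 1 | 2 |
| $5/12$ | 6 | 3 | 2 | 1 | 6 | 9 | 10 | 11 |

Every edge has expected slope $6$, so traffic splits evenly. The rows are permutations of one another, so the report is the same in all three states and the belief never moves. The mean trip time is $0.75\,d$ forever, against about $0.405\,d$ under complete information. No two disjoint sets of states are equally likely, so the failure does not come from a tie in the prior.

**Example 8 (Odds $4:5:6$).** No pair of states is balanced, since the probabilities differ. The triple is not balanced, because $2$ divides $4$ and $6$ but not $5$. This prior is therefore safe. By Theorem 6(b), it is not safe for any fixed finite number of moments.

**Example 9 (Irrational odds).** The odds $2:3:\sqrt7$ satisfy Theorem 4(ii), so they are unsafe. The odds $2:3:(1+\sqrt2)$ are safe. Indeed, no pair is balanced, condition (i) fails for the triple, and condition (ii) fails at the conjugate embedding, because $3>2+|1-\sqrt2|$.

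## 5. Proofs

### 5.1. From equal trip times to equilibrium

Equal times on the used routes say nothing directly about the unused ones. The first lemma shows that on an SP network they suffice, provided they are equal at all demands.

We use two facts from Cominetti, Dose, and Scarsini (2024, Corollary 3.2 and Proposition 3.10 of the arXiv version). For continuous strictly increasing costs, the equilibrium loads are continuous in the demand. On an SP network they are also nondecreasing in the demand.

**Lemma 10.** *Fix a belief $\nu$ and a state $\theta$. Suppose that, for a dense set of demands $d>0$, the trip time $\tau_\theta$ under $y^*(d,\nu)$ is constant. Then $x^*(d,\nu)=x^*(d,\delta_\theta)$ for all $d$.*

*Proof.* Write $x(d)=x^*(d,\nu)$ and $z(d)=x^*(d,\delta_\theta)$. Let $\operatorname{supp}$ denote the set of edges with positive load.

Fix $d>0$. Two routes contained in $\operatorname{supp}x(d)$ carry positive flow at all nearby demands. By density and continuity, they have the same cost in state $\theta$ at the loads $x(d)$. Thus $x(d)$ is an equilibrium load for state $\theta$ in the network restricted to $\operatorname{supp}x(d)$. It therefore minimizes $\Phi_{\delta_\theta}$ among the flows of demand $d$ in that network. Since $z(d)$ is the unique minimizer in the whole network,
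$$\operatorname{supp}z(d)\subseteq\operatorname{supp}x(d)\quad\Longrightarrow\quad x(d)=z(d).\tag{5.1}$$

Next, every coordinate of $x(d)$ tends to infinity with $d$. This was observed by Macault, Scarsini, and Tomala (2022), and follows by induction on the network. It is clear for one edge. In a series composition, each part is in equilibrium with demand $d$. In a parallel composition, each part is in equilibrium for the traffic it carries, so it suffices to show that this traffic diverges. Some edge has load at least $d/|\mathcal E|$, so $\lambda(d,\nu)\to\infty$. Every route has expected cost at least $\lambda(d,\nu)$, so neither part can carry bounded traffic along a sequence of demands tending to infinity.

By (5.1), $x(d)=z(d)$ for all large $d$. Let
$$d_0=\inf\{d>0:\ x=z\text{ on }[d,\infty)\},$$
and suppose that $d_0>0$. Continuity gives $x(d_0)=z(d_0)$. For all $d<d_0$ close enough to $d_0$, monotonicity of $z$ and continuity of $x$ give
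$$\operatorname{supp}z(d)\subseteq\operatorname{supp}z(d_0)=\operatorname{supp}x(d_0)\subseteq\operatorname{supp}x(d).$$
By (5.1), $x(d)=z(d)$ for these demands, which contradicts the definition of $d_0$. ∎

**Lemma 11.** *Suppose that a report and a prior have the following property. For every nonempty $B$ and every $d>0$, if all states of $B$ give the same report under $y^*(d,\mu(\cdot\mid B))$, then $\tau_\theta$ is constant for every $\theta\in B$. Then weak learning occurs, and $\tau_\Theta$ is nonconstant in at most $|\mathcal T|-1$ periods.*

*Proof.* If $B^{t+1}=B^t$, all states of $B^t$ give the same report in period $t$, so $\tau_\Theta$ is constant. The set $B^t$ shrinks at most $|\mathcal T|-1$ times. Almost surely, every tail of the demand sequence is dense in $[0,\infty)$. Apply Lemma 10 with $\nu=\mu^\infty$ and $\theta=\Theta$ to the demands that follow the last change of belief. ∎

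All our counterexamples come from one construction.

**Lemma 12.** *Let $(X_\theta)_{\theta\in B}$ be random variables of mean zero on $\{1,\dots,k\}$, not all zero, with $\sum_{\theta\in B}\mu(\theta)X_\theta=0$. Put $b=-\min_{\theta,r}X_\theta(r)>0$.*

*Consider a report that depends only on the law of the trip time and determines its mean. Suppose that, for all $d>0$ and $h>b$, it takes the same value on all the variables $d(h+X_\theta)$, $\theta\in B$.*

*Then, for every $A>1$, there are linear costs on $k$ parallel edges with the following property. In every state $\theta\in B$ with $\min X_\theta=-b$, the mean trip time exceeds $A\lambda(D^t,\delta_\theta)$ in every period. In particular, $\mu$ is not safe.*

*Proof.* Let $q_r>0$ be the probability of outcome $r$. For $\eta>0$, put $h=b+\eta$ and
$$c_r(x,\theta)=\begin{cases}(h+X_\theta(r))\,x/q_r,&\theta\in B,\\ 2h\,x/q_r,&\theta\notin B.\end{cases}$$
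Under each of the beliefs $\mu$ and $\mu(\cdot\mid B)$, the expected cost of edge $r$ is $\kappa x/q_r$, with $\kappa$ independent of $r$. The equilibrium loads are thus $q_rd$.

At these loads the trip time is $d(h+X_\theta)$ in a state $\theta\in B$, with mean $hd$. In the other states it is $2hd$. Hence, when $\Theta\in B$, the belief is $\mu(\cdot\mid B)$ from period 2 on, and the mean trip time is $hD^t$ in every period.

If $X_\theta(r)=-b$, edge $r$ costs $\eta x/q_r$ in state $\theta$. Therefore $\lambda(d,\delta_\theta)\le\eta d/q_r$. It suffices to take $\eta<b\min_rq_r/A$. Weak learning fails because, at the complete-information loads, the mean trip time would equal $\lambda(d,\delta_\theta)$. ∎

*Proof of Theorem 3.* (a) Let $\nu=\mu(\cdot\mid B)$, and suppose that the variables $\tau_\theta$, $\theta\in B$, have the same law. By (2.1), the variables $X_\theta=\tau_\theta-\lambda(d,\nu)$ satisfy $\sum_{\theta\in B}\mu(\theta)X_\theta=0$. Since $B$ is not balanced, they vanish. Lemma 11 applies.

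(b) Take variables as in Definition 2. Their common mean is zero, because the weights are positive. They also have a common minimum. Lemma 12 applies to every state of $B$. ∎

*Proof of Theorem 6.* (a) Choose two states $\theta,\theta'$ and a uniform random sign $Z$. Apply Lemma 12 to $X_\theta=Z/\mu(\theta)$ and $X_{\theta'}=-Z/\mu(\theta')$.

(b) Let $\mu$ be superincreasing, and suppose that the variables $\tau_\theta$, $\theta\in B$, have the same standard deviation $s$. Let $\theta_0$ carry more than half of the probability of $B$. By (2.1) and the triangle inequality for the standard deviation,
$$\mu(\theta_0)\,s\le\sum_{\theta\in B\setminus\{\theta_0\}}\mu(\theta)\,s.$$
Hence $s=0$. Lemma 11 applies to any report that determines the variance.

Conversely, suppose that no state of a nonempty set $B$ carries more than half of its probability. The numbers $\mu(\theta)$, $\theta\in B$, are then the side lengths of a closed, possibly flat, planar polygon. So $\sum_{\theta\in B}\mu(\theta)e^{\mathrm i\varphi_\theta}=0$ for suitable angles $\varphi_\theta$. Let $J$ be uniform on $\{1,\dots,m+1\}$, and put
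$$X_\theta=\cos\Big(\varphi_\theta+\frac{2\pi J}{m+1}\Big).$$
Then $\sum_{\theta\in B}\mu(\theta)X_\theta=0$. For $j\le m$, the function $\cos^j$ is a trigonometric polynomial of degree at most $m$. Its average over $m+1$ equally spaced angles is its constant term. Thus the $X_\theta$ share their first $m$ moments, with mean $0$ and variance $1/2$. Lemma 12 applies.

(c) Suppose that the same route $r$ is reported in all states of $B$. For any route $r'$ with positive flow, the numbers $\tau_\theta(r')-\tau_\theta(r)$, $\theta\in B$, are nonnegative. By (2.1), their average under $\mu(\cdot\mid B)$ is zero. They all vanish, and Lemma 11 applies. ∎

### 5.2. Balanced sets

The main step toward Theorem 4 is a statement about lattices. A lattice always has full rank in its ambient space, and $p^*$ denotes the adjoint of $p$.

**Lemma 13.** *Let $\Lambda\subset H$ and $M\subset V$ be lattices in nonzero Euclidean spaces. Let $p_1,\dots,p_n:H\to V$, with $n\geq2$, be linear maps such that*
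$$p_i(\Lambda)=M,\qquad p_ip_i^*=\mathrm{id}_V,\qquad\|p_jp_i^*\|<1\quad(j\ne i).$$
*Then there is a finitely supported probability measure on $\Lambda$, not concentrated at $0$, whose images under $p_1,\dots,p_n$ coincide.*

*Proof.* For a summable function $f:\Lambda\to\mathbb R$, define its marginals and its defect by
$$f_i(t)=\sum_{x\in\Lambda:\ p_ix=t}f(x),\qquad\Delta(f)=\sum_{t\in M}\Big(\max_if_i(t)-\min_if_i(t)\Big).$$
The defect is a seminorm, and $\Delta(f)\le n\|f\|_1$. Below, $N$ is a large parameter and all constants are independent of $N$.

*Step 1: a function with very small defect.* The map $p_i^*$ is an isometry from $V$ onto $(\ker p_i)^\perp$. So every $x\in H$ with $p_ix=t$ can be written as $p_i^*t+u$, with $u\in\ker p_i$ and $|x|^2=|t|^2+|u|^2$.

The group $\Lambda_i=\Lambda\cap\ker p_i$ is a lattice in $\ker p_i$, a space of dimension $k=\dim H-\dim V$. Since $p_i(\Lambda)=M$, its covolume is
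$$v=\operatorname{covol}(\Lambda)/\operatorname{covol}(M),$$
which does not depend on $i$.

Let $g(x)=\exp(-\pi|x|^2/N^2)$. As $x$ ranges over the points of $\Lambda$ with $p_ix=t$, the vector $u$ ranges over a translate of $\Lambda_i$. Poisson summation on this translate gives, for some $\gamma>0$ and uniformly in $t\in M$,
$$g_i(t)=\frac{N^k}{v}\,e^{-\pi|t|^2/N^2}\Big(1+O\big(e^{-\gamma N^2}\big)\Big).$$
The main term does not depend on $i$. Summing over $t$ yields $\Delta(g)=O(N^{\dim H}e^{-\gamma N^2})$. Also,
$$\sum_{x\in\Lambda,\ |x|>N^2}g(x)\le e^{-\pi N^2/2}\sum_{x\in\Lambda}e^{-\pi|x|^2/(2N^2)}=O\big(N^{\dim H}e^{-\pi N^2/2}\big).$$
Let $f$ equal $g$ on $\{|x|\le N^2\}$ and zero elsewhere. After decreasing $\gamma$, we have $\Delta(f)=O(e^{-\gamma N^2})$. All marginals of $f$ vanish for $|t|>N^2$.

*Step 2: moving the defect into a fixed ball.* For every $i$ and $t\in M$, choose $\ell_i(t)\in\Lambda$ with $p_i\ell_i(t)=t$ whose distance from $p_i^*t$ is at most the covering radius of $\Lambda_i$. Since $\|p_jp_i^*\|<1$, there are constants $\rho\in(0,1)$ and $R_0>0$ such that
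$$|p_j\ell_i(t)|\le\rho|t|\qquad\text{whenever }j\ne i\text{ and }|t|>R_0.\tag{5.2}$$

Suppose that the marginals of $f$ agree at all $t$ with $|t|>R$, where $R>R_0$. Put $R'=\max(\rho R,R_0)$. Simultaneously for all $i$ and all $t\in M$ with $R'<|t|\le R$, add the nonnegative mass
$$\max_jf_j(t)-f_i(t)$$
at the point $\ell_i(t)$. This raises the $i$th marginal at $t$ to the previous maximum. By (5.2), it affects the other marginals only at points of norm at most $\rho R$. The new marginals therefore agree whenever $|t|>R'$. The total mass added is at most $n\Delta(f)$, so the defect is multiplied by at most $1+n^2$.

Start from $R=N^2$ and repeat. After $O(\log N)$ rounds, the marginals agree outside the finite set $W=\{t\in M:|t|\le R_0\}$. The resulting function, still called $f$, is nonnegative and finitely supported. It satisfies $f\ge g$ on $\{|x|\le N^2\}$, and
$$\Delta(f)\le N^{O(1)}e^{-\gamma N^2}\longrightarrow0.$$

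*Step 3: removing the remaining defect.* For a finitely supported $h:\Lambda\to\mathbb R$, put $Lh=(h_i-h_n)_{i<n}$. The elements of the image of $L$ that vanish outside $W$ form a finite-dimensional space, which does not depend on $N$. Fix a basis $Lh^1,\dots,Lh^s$ of this space. Fix also a finite set $F\subset\Lambda$ that contains a nonzero point and the supports of $h^1,\dots,h^s$.

By Step 2, $Lf=\sum_j\beta_jLh^j$, and the coefficients $\beta_j$ tend to zero as $N\to\infty$. The function $f-\sum_j\beta_jh^j$ has equal marginals and coincides with $f$ outside $F$. On $F$ we have $f\ge g$ for large $N$, and $g\to1$. So for large $N$ this function is nonnegative everywhere and positive on $F$. Normalizing it gives the required measure. ∎

To apply the lemma, we need the following elementary fact about polygons.

**Lemma 14.** *Let $l_1,\dots,l_n>0$, with each $l_i$ strictly smaller than the sum of the others. There are unit vectors $w_1,\dots,w_n$ that span $\mathbb R^{n-1}$ and satisfy $\sum_il_iw_i=0$. No two of them are parallel.*

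*Proof.* The hypothesis forces $n\ge3$. For $n=3$, take a nondegenerate triangle.

For $n\ge4$, order the lengths increasingly and choose $l\in(l_2-l_1,\,l_1+l_2)$ close to $l_1+l_2$. Since $l<l_3+l_4$, the numbers $l,l_3,\dots,l_n$ satisfy the hypothesis. Induction gives unit vectors $w,w_3,\dots,w_n$ spanning $\mathbb R^{n-2}$, with $lw+\sum_{i\geq3}l_iw_i=0$. Write $lw=l_1w_1+l_2w_2$, using a nondegenerate triangle in the plane spanned by $w$ and a new coordinate direction. The resulting $n$ vectors span $\mathbb R^{n-1}$.

Up to scaling, they have only one linear relation, and it involves all $n\ge3$ of them. Hence no two are parallel. ∎

*Proof of Theorem 4.* **Necessity.** Let $X_1,\dots,X_n$ be as in Definition 2. Their values span a nonzero finite-dimensional $K$-subspace of $\mathbb R$. After applying a nonzero $K$-linear functional on this subspace, we may assume that their common set of values $S$ lies in $K$ and is not $\{0\}$.

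Fix $i$ and an absolute value on $K$. Choose an outcome at which $X_i$ has the largest absolute value in $S$. The identity $a_iX_i=-\sum_{j\ne i}a_jX_j$ then gives
$$|a_i|_{\mathfrak p}\le\max_{j\ne i}|a_j|_{\mathfrak p}\qquad\text{or}\qquad|\sigma(a_i)|\le\sum_{j\ne i}|\sigma(a_j)|,$$
according to the type of the absolute value. If the second inequality is strict for all $i$ and $\sigma$, then (ii) holds.

Suppose instead that it is an equality for some $i$ and $\sigma$. Let $S_0$ be the set of $s\in S$ that maximize $|\sigma(s)|$. For $s\in S_0$, choose an outcome with $X_i=s$. Equality in the triangle inequality forces, for every $j\ne i$, that $X_j\in S_0$ and that $\sigma(a_jX_j)$ is a positive multiple of $-\sigma(a_is)$. Consequently,
$$\sigma(X_j/s)=-\frac{\sigma(a_i)/|\sigma(a_i)|}{\sigma(a_j)/|\sigma(a_j)|}.$$
The right side does not depend on $s$. Since $\sigma$ is injective, $X_j=\varepsilon_js$ for some $\varepsilon_j\in K$ that does not depend on $s$. Thus $\varepsilon_jS_0\subseteq S_0$. As $S_0$ is a finite set of nonzero real numbers, $\varepsilon_j=\pm1$. Dividing $\sum_ja_jX_j=0$ by $s$ gives (i), with $\varepsilon_i=1$.

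**Sufficiency.** Under (i), take $X_i=\varepsilon_iZ$, where $Z$ is a uniform random sign.

Assume (ii). Choose one embedding $\sigma$ for each archimedean place of $K$, and let $K_\sigma$ be $\mathbb R$ or $\mathbb C$ according to its type. Give $V=\prod_\sigma K_\sigma$ the usual Euclidean norm. Then $M=\mathcal O$ is a lattice in $V$. Put
$$H_\sigma=\Big\{x\in K_\sigma^n:\sum_i\sigma(a_i)x_i=0\Big\},\qquad H=\prod_\sigma H_\sigma\subset V^n,$$
$$\Lambda=\Big\{x\in\mathcal O^n:\sum_ia_ix_i=0\Big\}.$$
The group $\Lambda$ is discrete in $H$ and has rank $(n-1)[K:\mathbb Q]=\dim H$, so it is a lattice. Let $p_i:H\to V$ be the $i$th coordinate map.

The $\mathfrak p$-adic inequalities in (ii) say that $a_i$ belongs to the fractional ideal generated by the other $a_j$. So some element of $\Lambda$ has $i$th coordinate $1$. Since $\Lambda$ is an $\mathcal O$-module, $p_i(\Lambda)=\mathcal O$.

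It remains to choose a norm on $H$. For each $\sigma$, apply Lemma 14 to the lengths $|\sigma(a_i)|$, obtaining real unit vectors $w_i$. Put $u_i=\sigma(a_i)/|\sigma(a_i)|$. The map
$$z\longmapsto\big(\overline{u_i}\;w_i^{\top}z\big)_{i=1}^n$$
sends $K_\sigma^{n-1}$ into $H_\sigma$, because $\sum_i|\sigma(a_i)|w_i=0$. It is injective because the $w_i$ span, and hence it is an isomorphism. Use it to transport the usual Euclidean norm to $H_\sigma$, and make the factors of $H$ orthogonal.

In the coordinate $z$ on this factor, $p_i^*t=u_it\,w_i$. Therefore
$$p_jp_i^*t=\overline{u_j}\,u_i\,(w_j^\top w_i)\,t.$$
It follows that $p_ip_i^*=\mathrm{id}_V$. It also follows that $\|p_jp_i^*\|<1$ for $j\ne i$, since $w_i$ and $w_j$ are not parallel.

Lemma 13 now provides a finitely supported random element $(X_1,\dots,X_n)$ of $\Lambda\subset\mathbb R^n$ that is not almost surely zero and has identically distributed coordinates. So $B$ is balanced. ∎

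*Proof of Corollary 5.* (a) Apply Theorem 4 with $K=\mathbb Q$ and integers $a_i$ with no common factor. The $p$-adic inequalities say that no prime divides all but one of the $a_i$. Each of (i) and (ii) implies the two stated conditions. Conversely, these conditions give (i) if some $a_i$ equals the sum of the others, and (ii) otherwise. Conclude by Theorem 3.

(b) Suppose that $B$ is balanced, and let $s_1,\dots,s_k$ be the distinct values of the $X_\theta$. Let $P_\theta$ be the matrix, with rows indexed by outcomes, whose entry $(r,j)$ is $1$ if $X_\theta(r)=s_j$ and $0$ otherwise. Each $P_\theta$ has rank $k$, since every value is attained. Some $k\times k$ minor of $\sum_{\theta\in B}z_\theta P_\theta$ is therefore a nonzero homogeneous polynomial in $z$ with integer coefficients.

This polynomial vanishes at $\mu$, because $\sum_{\theta\in B}\mu(\theta)P_\theta$ annihilates the nonzero vector $(s_1,\dots,s_k)$. There are countably many such polynomials, and each vanishes on a null subset of the simplex.

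(c) The superincreasing priors form an open set. They are safe by the proof of Theorem 6(b), since the distribution determines the variance.

For any other prior, there is a nonempty set $B$ in which no state carries more than half of the probability. If some state carries exactly half, then $B$ is balanced by a random sign, and the prior is unsafe. Otherwise $|B|\ge3$ and all the inequalities are strict. By the prime number theorem, the odds within $B$ can be approximated arbitrarily well by distinct primes. Close approximations are balanced by Theorem 4(ii). The prior is thus a limit of unsafe priors. ∎

## 6. Concluding remarks

### 6.1. The role of the assumptions

The SP assumption cannot be dropped for any prior, as a variant of the Wheatstone example of Macault, Scarsini, and Tomala (2022) shows. Give the two outer edges of the zigzag route cost $x$, and the other two outer edges cost $1+x$. Let the bridge cost $x$ in one state and $x+C$ in all others. For large $C$, the bridge is never used and nothing is learned. Under complete information, it would be used in the first state.

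Some condition on route flows is also needed. Join two pairs of parallel edges in series, with slopes $(1+\eta_\theta,1)$ and $(1-\eta_\theta,1)$, where the $\eta_\theta$ are small, not all zero, and have prior mean zero. If drivers take either both first edges or both second edges, all trip times equal $d$ in every state. Proportional splitting excludes this behavior.

Unlike Macault, Scarsini, and Tomala, we have not required distinct states to have distinct cost functions. Imposing this changes none of the characterizations. In Lemma 12, one can subdivide an edge and divide its cost between the two pieces in a state-dependent way, which leaves all trip times unchanged.

### 6.2. Future work

Theorem 3 covers every prior, but the explicit test of Theorem 4 covers only algebraic odds. We have no comparable test for odds that are transcendental and satisfy polynomial relations.

The arithmetic criterion also depends on exact reports. Corollary 5(c) and Theorem 6(b) suggest that superincreasing priors are the relevant class when times are rounded, but we have not proved such a statement. With sampled or noisy reports, the posterior is no longer a restriction of the prior, and it may approach a balanced belief from a safe one. It would be interesting to know when this happens with positive probability.

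## 7. List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal E$ | set of edges |
| $\mathcal T$, $\Theta$ | state space, realized state |
| $\mu$, $\mu^t$, $\mu^\infty$ | prior, belief in period $t$, limit belief |
| $B^t$ | states consistent with the reports before period $t$ |
| $d$, $D^t$ | demand, random demand in period $t$ |
| $c_e(x,\theta)$ | cost of edge $e$ at load $x$ in state $\theta$ |
| $x^*$, $y^*$, $\lambda$ | equilibrium loads, proportional flow, equilibrium cost |
| $\Phi_\nu$ | potential under belief $\nu$ |
| $\tau_\theta$ | trip time in state $\theta$ |
| $K$, $\mathcal O$ | field generated by the odds, its ring of integers |
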